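# Property Inference without Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase, Ghosh and Mahloujifar showed that a party who poisons a shared training set can learn how common a property is in everyone else's data. We ask what that party can learn if it does not poison at all, and only contributes genuine, correctly labeled records.

We prove that hiding one publicly known property from such an *honest insider* is equivalent to preventing membership inference on groups of records. Any learner that hides the property yields, with one black-box call, an algorithm that hides the membership of as large a fraction of its input as the insider contributed. Conversely, any such algorithm hides the property once its input is rebalanced. At every fixed leakage level, both directions preserve sample size and accuracy up to constant factors. When the insider holds a constant fraction of the data, property privacy is therefore equivalent to replicability.

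We also determine how many honest records an attacker needs. Suppose a learner comes within $\varepsilon$ of the Bayes error on $d$ points using $n$ examples. Then $\Theta((n\varepsilon/d)^2)$ records are necessary and sufficient to defeat every such learner. At the usual sample size $n=\Theta(d/\varepsilon^2)$ this is $\Theta(1/\varepsilon^2)$ records, however large the dataset. The attack uses label-only queries, no shadow models, and no knowledge of the learner.

## I. Introduction

When several parties pool their data to train a model, each of them sees the result. Each may also want to know something about the data of the others.

**Two Kinds of Inference:** Membership inference asks whether given records were used in training [4]. Property inference asks for an aggregate, such as the fraction of emails with negative sentiment [2], [3]. The two are regarded as different problems with different remedies. For adversaries outside the training process, Salem et al. [5] prove that security against either one does not imply security against the other.

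**Poisoning and Its Countermeasures:** Chase, Ghosh and Mahloujifar [1] moved the adversary inside. They showed that mislabeled contributions reveal the prevalence of a property, provided the learner is nearly Bayes-optimal on the poisoned distribution and enough points have uncertain labels. They note that inspecting the data might expose the poison. A learner that knows which property is sensitive can also rebalance its data [7]. If these countermeasures worked perfectly, the adversary could only behave honestly. This leads to our question:

> *What does it take to hide a single, known property from a participant whose data is entirely honest?*

**Attack Model:** We use the game of [1] with the poison replaced by $k=pn$ independent genuine records that have the property. As in that game, the learner receives the union of all contributions. It may know the property and may be designed to hide it.

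**Main Contributions:**

- *An equivalence.* Property privacy against an honest insider and membership privacy for groups reduce to each other (Theorems 5 and 6). The bound on leakage holds for every learner, with no assumption about its loss, architecture or accuracy. Up to the losses in Corollary 7, the best defense is thus to rebalance and then train with group membership privacy.
- *Replicability.* For constant $p$, the regime of the experiments in [1], a defense exists exactly when a replicable learner does (Corollary 8). For linear classifiers, no amount of data drives the leakage to zero. When a replicable learner exists, it also defeats all undetectable poisoning (Theorem 17).
- *An optimal concrete attack.* Comparing the model's accuracy on contributed and withheld records defeats every accurate learner once $k\gg(n\varepsilon/d)^2$. This is tight, and poisoning can reduce the required number of records at most to its square root (Theorems 15 and 16).

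### A. Organization

Section II reviews earlier work, and Section III explains the source of the leakage. Section IV defines the game. Section V proves the equivalence, Section VI gives the concrete attack, and Section VII treats undetectable poisoning. Section VIII lists open problems. Deferred proofs are in the Appendix.

## II. Related Work

The closest work is [1]. Its attack was made more efficient by Chaudhari et al. [6], who leave open both defenses and a proof of their impossibility. Both analyses need mislabeled points and a learner that fits them, and ours needs neither. On the other hand, the theorem of [1] applies at arbitrarily large sample sizes, where an honest attack can fail.

Zhang, Tople and Ohrimenko [9] show experimentally that an honest participant can infer properties from undefended models. Hartmann et al. [8] classify the sources of such leakage. Suri et al. [7] propose resampling as a defense for a known property, and Chen and Ohrimenko [10] give provable protection for statistical queries. We know of no earlier characterization of privacy against a contributing adversary. Our theorem is consistent with the separations in [5], since the property adversary there contributes no records.

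The idea behind our attacks is mark and recapture from ecology [22]. Membership signals have been used to test whether a dataset was used in training [25], and to estimate how much of it was used [14]. The gap between training and test accuracy is a standard membership signal [11]. Our integration by parts is related to the fingerprinting lemma [12], and the conjugate prior in Section VI follows Steinke and Ullman [13]. Fingerprinting arguments concern a particular estimation task and rely on the estimator's accuracy. Our new ingredient is an inequality for one record (Claim 13) that extends to arbitrary algorithms by a Lindeberg-style hybrid argument.

Replicability was defined in [15]. Its connections to differential privacy and statistical indistinguishability were developed in [16], [17]. The defense in Theorem 16 uses the exponential mechanism [19]. The square-root growth of its leakage with group size is in the spirit of [16].

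## III. Property Inference by Insiders

**Example 1.** Several companies pool their emails and wish to hide the number $n_+$ of emails with negative sentiment. The learner keeps exactly $N$ of these, chosen at random, and memorizes them. The distribution of the model does not depend on $n_+$, so an outsider learns nothing. A company that contributed $k$ such emails will find about $kN/n_+$ of them in the model, and can solve for $n_+$.

A more careful learner might deduplicate, add noise, treat records differently according to their multiplicity, or change its behavior with $n_+$. Its model might also reveal membership only through a complicated joint function of many records. Our main theorem covers all of these possibilities.

## IV. Threat Model

**Notation.** The instance space and the set of models are countable. A record is a pair $(x,y)$ with $y\in\{0,1\}$. Given a Boolean property $f$, we call a record *positive* if $f(x)=1$ and *negative* otherwise. For distributions $D_+$ and $D_-$ on positive and negative records, let $D_t=tD_++(1-t)D_-$.

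We fix $0<t_0<t_1<1$ and put $\Delta=t_1-t_0$. The letter $C$ denotes constants that depend only on $t_0$ and $t_1$. Throughout, $k=pn$ is a positive integer and $p\le 1/2$.

We measure leakage by the squared Hellinger distance $H^2=1-\mathsf{Aff}$, where $\mathsf{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$. Recall that $H$ is a metric that does not increase under post-processing, that $H^2$ is jointly convex, and that
$$H^2\le \mathrm{TV}\le\sqrt2\,H,\qquad H^2\le \mathrm{KL}/2 .$$

**Formal Model:** A learner $L$ is a randomized map from multisets of $n$ records to models.

> **The honest insider game**
> 1. The challenger picks a uniform bit $b$ and draws $\mathcal T\gets D_{t_b}^{\,n-k}$.
> 2. The insider draws $P\gets D_+^k$ and submits it unchanged.
> 3. The challenger trains $M\gets L(\mathcal T\cup P)$.
> 4. The insider sees $(P,M)$ and guesses $b$.

We call the two values of $b$ *worlds*, and write $M_b$ for the model in world $b$.

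**Definition 2 (Insider leakage).**
$$\mathsf{Prop}_p(L)=\sup_{D_+,D_-}H^2\big((P,M_0),(P,M_1)\big).$$

The best guess succeeds with probability $(1+\mathrm{TV})/2$. So leakage near $0$ means that every attack fails, and leakage near $1$ means that some attack almost always wins.

**Assumptions on the Adversary's Knowledge:** Definition 2 lets the insider know $L$ and $D_\pm$ and use unlimited computation. Taking $M$ to be the prediction function covers unlimited label-only queries. The attacker of Section VI needs much less.

## V. The Equivalence for Arbitrary Learners

Let $A$ be a randomized algorithm whose input is $N$ positive records. Inside $H$ and $\mathsf{Aff}$, we write $A(U)$ for its output distribution on input $U$.

**Definition 3 (Group membership leakage).** Draw $U\gets D^N$. Obtain $U'$ by resampling each record from $D$ independently with probability $q$. Then
$$\mathsf{Mem}_q(A)=\sup_D\ \mathbf E\,H^2\big(A(U),A(U')\big).$$

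This is membership inference on a random group of about $qN$ records. The adversary knows the remaining records, as in [23], and must decide which version of the group was used.

**Definition 4 (Accuracy).** Let $\mathsf{Risk}(h,D)=\Pr_{(x,y)\gets D}[h(x)\ne y]$. A learner with outputs in $\mathcal H$ is $(\varepsilon,\delta)$-*accurate* if, for all $D_\pm$ and in both worlds,
$$\mathsf{Risk}(M,D_+)\le\inf_{h\in\mathcal H}\mathsf{Risk}(h,D_+)+\varepsilon$$
with probability at least $1-\delta$. Accuracy of $A$ is defined in the same way, on input $U\gets D_+^N$.

When $\mathcal H$ contains all classifiers on a finite domain, this is approximate Bayes optimality on the positive population. It is implied, with $\varepsilon/t_0$ in place of $\varepsilon$, by approximate Bayes optimality on the mixture. Our main theorem is the following.

**Theorem 5 (Property privacy implies membership privacy).** *Let $\gamma=\Delta^2/20000$. For every learner $L$ and every $\theta\in(0,1]$ with $N=\theta n$ an integer, there is an algorithm $L^\theta$ on $N$ records that calls $L$ once and has the following properties.*

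*(a) Its leakage satisfies*
$$1-\sqrt{1-\mathsf{Mem}_{\gamma p}(L^\theta)}\ \le\ \Big(\sqrt{\mathsf{Prop}_p(L)}+9\sqrt\theta\Big)^2. \tag{1}$$
*In particular, $\mathsf{Mem}_p(L^\theta)\le C(\mathsf{Prop}_p(L)+\theta)$.*

*(b) If $L$ is $(\varepsilon,\delta)$-accurate for a class of VC dimension $d$, then $L^\theta$ is $(\varepsilon',3\delta)$-accurate, where*
$$\varepsilon'=12\varepsilon/\theta+C\sqrt{(d+\ln(1/\delta))/N}.$$

Inequality (1) also covers attacks that almost always succeed. If $\mathsf{Mem}_{\gamma p}(L^\theta)\ge1-\xi^2$, then $\mathsf{Prop}_p(L)\ge 1-\xi-18\sqrt\theta$.

For the converse, let $L_A$ be the learner that runs $A$ on $N$ of its positive records, sampled uniformly without replacement. If it has fewer than $N$, it outputs a default model.

**Theorem 6 (Membership privacy implies property privacy).** *If $N\le t_0n/4$, then*
$$\mathsf{Prop}_p(L_A)\le \frac{32}{t_0}\,\mathsf{Mem}_p(A)+4e^{-t_0n/16}.$$
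*If $A$ is $(\varepsilon,\delta)$-accurate, then $L_A$ is $(\varepsilon,\delta+e^{-t_0n/16})$-accurate.*

Taking $N=\lfloor\rho n\rfloor$ in Theorem 5 and combining it with Theorem 6 gives the equivalence.

**Corollary 7.** *Let $\mathcal H$ have VC dimension $d$, and let $0<\rho\le1$.*

*(a) An $(\varepsilon,\delta)$-accurate learner on $n\ge1/\rho$ records with $\mathsf{Prop}_p\le\rho$ yields an algorithm on at most $\rho n$ records with $\mathsf{Mem}_p\le C\rho$. This algorithm is $(\varepsilon',3\delta)$-accurate for*
$$\varepsilon'=C\varepsilon/\rho+C\sqrt{(d+\ln(1/\delta))/(\rho n)}.$$

*(b) An $(\varepsilon,\delta)$-accurate algorithm on $N$ records with $\mathsf{Mem}_p\le\rho$ yields an $(\varepsilon,2\delta)$-accurate learner with $\mathsf{Prop}_p\le C\rho$, for every $n\ge C(N+\ln\frac{2}{\rho\delta})$.*

An algorithm is $\rho$-*replicable* [15] if, for every distribution, two runs on independent samples with the same coins disagree with probability at most $\rho$.

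**Corollary 8.** *The algorithm in Corollary 7(a) can be made $C\sqrt{\rho/p}$-replicable. Conversely, every $\rho$-replicable algorithm has $\mathsf{Mem}_p\le\rho$ for all $p$.*

*In particular, fix $p$, and suppose that $\mathcal H$ has finite VC dimension but infinite Littlestone dimension on the positive instances. Then there are $\varepsilon,\delta,\rho>0$ such that, for all large $n$, every $(\varepsilon,\delta)$-accurate learner has $\mathsf{Prop}_p>\rho$.*

Linear classifiers over the rationals are such a class.

**Remark 9 (On differential privacy).** As [1] points out, differential privacy alone does not hide a property. Example 1 shows that rebalancing alone does not hide it from an insider. Theorem 5 says that a group form of membership privacy is necessary. Theorem 16 shows that differential privacy combined with rebalancing can be optimal.

**Remark 10 (Scope).** Theorem 5 must use privacy on more than one distribution. A learner that knows $D_+$ can pad its positive records with fresh samples until it has $n$ of them, and publish the multiset. For that $D_+$, this hides the property perfectly while exposing every positive record. The theorem also uses the fact that, as in [1], the learner does not know who contributed which record.

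### A. Reduction Description

The reduction treats its input as a finite population and gives each member a random weight. The weight distribution is chosen so that no rule based on multiplicities can bias the insider's recapture estimate.

Fix any $D_-$. Let $Q$ be the distribution of one fixed positive instance with a uniformly random label.

> **Algorithm 1: $A_b(u_1,\dots,u_N)$**
> 1. Draw $s_1,\dots,s_N$ independently and uniformly from $[-1,1]$.
> 2. Set $w_i=\max(s_i,0)^2$ and $\vartheta=\frac1n\sum_iw_i$. Note that $\vartheta\le\theta$.
> 3. Set $D_+=\frac1n\sum_iw_i\delta_{u_i}+(1-\vartheta)Q$, where $\delta_u$ is the point mass at $u$.
> 4. Simulate world $b$ of the honest insider game and output $M$.

We define $L^\theta=A_0$. The algorithm $A_1$ is used only in the analysis.

### B. Evaluating the Reduction

**Making the records independent.** In Algorithm 1, let $m_i$ be the number of training records drawn from the component $\delta_{u_i}$. Let $c_i$ be the number of these that belong to the insider. Put $\lambda_b=p+(1-p)t_b$.

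We define a *Poisson game* as follows. Given $(U,s)$, draw independently
$$c_i\sim\mathrm{Poi}(pw_i),\qquad m_i-c_i\sim\mathrm{Poi}((\lambda_b-p)w_i),\qquad J\sim\mathrm{Bin}(n-k,t_b).$$
Run $L$ on $m_i$ copies of each $u_i$, together with $k+J-\sum_im_i$ samples from $Q$ and $n-k-J$ samples from $D_-$. If $\sum_im_i>k+J$, output a default model. Let $\tilde A_b$ be Algorithm 1 with this game in step 4.

**Claim 11.** *For every $(U,s)$ and $b$, the laws of $(c,M)$ in the real game and the Poisson game are at Hellinger distance at most $\zeta=3\sqrt{\theta/2}$.*

In the Poisson game, the law of the model given all the counts has the form
$$\Phi_b\big((u_1,m_1),\dots,(u_N,m_N)\big).$$
It does not otherwise depend on $s$ or $c$. It also does not depend on $u_i$ when $m_i=0$. These are the only facts about $L$ that the hybrid argument will use.

**A recapture identity.** Consider one record, with its variables $(s,c,m)$. Write $\mathbf E_b$ for expectation in world $b$ of the Poisson game. The pair $v=(s,c)$ has the same law in both worlds. Define
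$$Z(v)=2(1-s)\Big(\frac{c}{ps}-s\Big)\ \text{ if } s>0,\qquad Z(v)=0\ \text{ otherwise}.$$

**Claim 12.** *For every $m\ge0$,*
$$\lambda_b\,\mathbf E_b[Z\mid m]=\mathbf E_b[\operatorname{sgn}s\mid m],\qquad \mathbf E_b[Z^2\mid m]\le\frac{12}{p\lambda_b}.$$

For $m\ge1$ the identity reads $\mathbf E_b[Z\mid m]=1/\lambda_b$. So whichever multiplicities the learner favors, each record that it uses gives an unbiased estimate of the inverse prevalence. The next claim turns this into a comparison of affinities.

**Claim 13.** *Let $\phi_0(u,m),\phi_1(u,m)\in[0,1]$, where $\phi_b(u,0)$ does not depend on $u$. Put*
$$g_b(u,v)=\mathbf E_b[\phi_b(u,m)\mid v],\qquad a_b(u)=\mathbf E_b[\phi_b(u,m)].$$
*Let $u\gets D$ be independent of $v$. Let $u'$ be a fresh sample from $D$ with probability $\gamma p$, and let $u'=u$ otherwise. Then*
$$\mathbf E\sqrt{g_0(u,v)\,g_1(u,v)}\ \le\ \mathbf E\sqrt{a_0(u)\,a_1(u')}.$$

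In words, revealing $v$ separates the two worlds at least as much as replacing the record with probability $\gamma p$. The inequality loses no constant factor, so it can be applied to all $N$ records in turn.

We also need a standard consequence of the Efron–Stein decomposition [21]. Write $U^I$ for $U$ with the positions in $I$ resampled.

**Lemma 14.** *Fix $D$, let $(U,U')$ be as in Definition 3, and put $\mu_q=\mathbf E\,H^2(A(U),A(U'))$. Then $\mu_q$ is nondecreasing in $q$. Moreover:*

*(i) Every algorithm $A'$ satisfies $\mathbf E\,\mathsf{Aff}(A(U),A'(U'))\le\sqrt{1-\mu_q}$.*

*(ii) Let $r\ge q$. If a random set $I$ is independent of $U$ and contains each position with probability at most $r$, then $\mathbf E\,H^2(A(U),A(U^I))\le(2r/q)\,\mu_q$.*

**Putting it together.** We now prove Theorem 5(a). Fix $D$, and let $(U,U')$ be as in Definition 3 with $q=\gamma p$.

First fix $(U,s)$, and hence $D_+$. Given $P$, the counts $c$ are independent of $M$ and have the same conditional law in both worlds. So $(c,M)$ is a post-processing of $(P,M)$, and its laws in the two real worlds are at distance at most $\sqrt{\mathsf{Prop}_p(L)}$. By Claim 11, its laws in the two Poisson worlds are at distance at most $\sqrt{\mathsf{Prop}_p(L)}+2\zeta$. The law of $c$ does not depend on $b$. Hence, in the Poisson game,
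$$\mathbf E\,\mathsf{Aff}\big(M_0\mid U,s,c\,;\ M_1\mid U,s,c\big)\ \ge\ 1-\Big(\sqrt{\mathsf{Prop}_p(L)}+2\zeta\Big)^2. \tag{2}$$

The triples $(u_i,u_i',v_i)$ are independent across $i$. Given these triples and $0\le j\le N$, define a law $\pi_b^{(j)}$ on models by giving $\Phi_b$ the following independent inputs.

- For $i>j$, the record is $u_i$, and $m_i$ has its world-$b$ law conditioned on $v_i$.
- For $i\le j$, the record is $u_i$ if $b=0$ and $u_i'$ if $b=1$, and $m_i$ has its unconditional world-$b$ law.

Let $F_j=\mathbf E\,\mathsf{Aff}(\pi_0^{(j)},\pi_1^{(j)})$. Then $F_0$ is the left side of (2), and $F_N=\mathbf E\,\mathsf{Aff}(\tilde A_0(U),\tilde A_1(U'))$.

To compare $F_{j-1}$ with $F_j$, fix a model $M$ and all triples other than the $j$-th. Let $\phi_b(u,m)$ be the probability that $\Phi_b$ outputs $M$ when its $j$-th input is $(u,m)$ and its other inputs are drawn as above. Claim 13 applies to these functions. Summing over $M$ and averaging over the other triples gives $F_{j-1}\le F_j$. Therefore
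$$\mathbf E\,H^2\big(\tilde A_0(U),\tilde A_1(U')\big)\le\Big(\sqrt{\mathsf{Prop}_p(L)}+2\zeta\Big)^2.$$

By Claim 11 and convexity, $H(A_b(U),\tilde A_b(U))\le\zeta$ for every $U$. Since $4\zeta\le9\sqrt\theta$, the triangle inequality and Minkowski's inequality give
$$\mathbf E\,H^2\big(A_0(U),A_1(U')\big)\le\Big(\sqrt{\mathsf{Prop}_p(L)}+9\sqrt\theta\Big)^2.$$
By Lemma 14(i) with $A=A_0$, the left side is at least $1-\sqrt{1-\mu_{\gamma p}}$. Taking the supremum over $D$ proves (1).

Finally, $1-\sqrt{1-x}\ge x/2$, and Lemma 14(ii) gives $\mathsf{Mem}_p\le(2/\gamma)\mathsf{Mem}_{\gamma p}$. This proves the second statement of part (a). ∎

## VI. A Concrete Attack

Theorem 5 does not provide an efficient distinguisher. For accurate classifiers, a simple one suffices.

Define the *edge* of a model on a dataset or distribution to be its accuracy minus $1/2$. Let $\mathcal H$ shatter $d$ positive instances $x_1,\dots,x_d$. For $\varepsilon\le1/32$, set
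$$\beta=(32\varepsilon)^{-2},\qquad B=2\beta d=\frac{d}{512\,\varepsilon^2}.$$
Draw $D_+$ from the Dirichlet distribution on $\{x_1,\dots,x_d\}\times\{0,1\}$ with all parameters equal to $\beta$.

For such a task and $n_+$ positive training records, the expected test edge of any model is $n_+/(n_++B)$ times its training edge. The learner can change both edges, but it cannot change their ratio. An outsider can measure only the test edge, whereas the insider can measure both.

> **Algorithm 2: Guessing the prevalence**
> 1. Draw $2k$ records from $D_+$. Contribute $k$ of them and withhold the rest.
> 2. Query the model on all $2k$ instances. Let $e_{\rm in}$ and $e_{\rm out}$ be its edges on the contributed and withheld records.
> 3. Set $\bar n=k+(n-k)(t_0+t_1)/2$ and $\tau=\bar n/(\bar n+B)$.
> 4. Output $1$ if $e_{\rm out}>\tau e_{\rm in}$, and $0$ otherwise.

**Theorem 15.** *Let $n\ge B$, and let $D_-$ be arbitrary. Against every $(\varepsilon,\delta)$-accurate learner, even one with outputs outside $\mathcal H$, Algorithm 2 wins with probability at least*
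$$1-\delta-\frac Ck\Big(\frac{n\varepsilon}d\Big)^2 .$$
*The probability is over $D_+$ and the game.*

**Theorem 16.** *Let $\mathcal H$ be finite, let $\varepsilon,\delta\in(0,1)$, and put $\ell=\ln(4|\mathcal H|/\delta)$. For $n\ge C\ell/\varepsilon^2$, there is an $(\varepsilon,2\delta)$-accurate learner with*
$$\mathsf{Prop}_p\le Ck\Big(\frac{\ell}{n\varepsilon}\Big)^2 .$$
*Against the same learner, an adversary who submits $k$ arbitrary poison records, as in [1], wins with probability at most $1/2+Ck\ell/(n\varepsilon)$.*

For the class of all classifiers on $d$ points and constant $\delta$, we have $\ell=\Theta(d)$. The two theorems then match: the threshold for an honest insider is $k=\Theta((n\varepsilon/d)^2)$.

## VII. Undetectable Poisoning

Suppose that contributions are inspected, so that poison must look like honest data. The adversary may still keep a secret about how it was generated. Call the poison $\kappa$-*undetectable* if no test that samples from $D_\pm$ and runs $A$ twice can distinguish it from $D_+^k$ with advantage more than $\kappa$. For efficient $A$, computational indistinguishability suffices.

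**Theorem 17.** *Let $A$ be $\rho$-replicable, with $N\le t_0n/4$. Against $L_A$, an adversary with $\kappa$-undetectable poison wins with probability at most $1/2+\rho+\kappa+e^{-t_0n/16}$.*

Honest data is itself undetectable. So, for constant $p$, Corollary 8 shows that the same VC classes can be learned against honest insiders, against undetectable poisoners, and replicably.

## VIII. Conclusion and Future Work

Once the adversary contributes data, property inference and group membership inference require the same defense. This remains true when the property is public and every contributed record is genuine. Inspection and rebalancing therefore do not suffice. The training algorithm must also be stable under the replacement of a contribution of the insider's size.

Several questions remain. Our general reduction loses a factor $1/\theta$ in accuracy to reach leakage of order $\theta$, and we do not know whether this is necessary. Its distinguisher is information-theoretic and uses a specially weighted population. An efficient conversion of arbitrary membership attacks into property attacks would be valuable. We have not optimized constants or tested Algorithm 2 on real data.

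## Appendix: Omitted Proofs

**Proof of Claim 11.** If $\vartheta=0$ the two games coincide, so assume $\vartheta>0$. In the real game, let $J\sim\mathrm{Bin}(n-k,t_b)$ be the number of positive records in $\mathcal T$, and let $\bar J=\mathbf EJ$. Put $K=\sum_ic_i$ and $K'=\sum_i(m_i-c_i)$.

Given $(K,K',J)$, the two games proceed identically. Both allocate the counts multinomially in proportion to $w$ and pad in the same way. So it suffices to compare the laws of this triple. Given $J$, the pair $(K,K')$ has law

- $\mathrm{Bin}(k,\vartheta)\otimes\mathrm{Bin}(J,\vartheta)$ in the real game;
- $\mathrm{Poi}(k\vartheta)\otimes\mathrm{Poi}(\bar J\vartheta)$ in the Poisson game.

By [20], $\mathrm{TV}(\mathrm{Bin}(j,\vartheta),\mathrm{Poi}(j\vartheta))\le\vartheta$ for every $j$. Replacing both binomials by Poisson variables with the same means therefore costs at most $\sqrt{2\theta}$ in $H$. Next,
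$$H^2(\mathrm{Poi}(x),\mathrm{Poi}(y))=1-e^{-(\sqrt x-\sqrt y)^2/2}\le\frac{(x-y)^2}{2y}.$$
So replacing $J\vartheta$ by $\bar J\vartheta$ costs at most $\vartheta\operatorname{Var}(J)/(2\bar J)\le\theta/2$ in $H^2$. The total distance is at most $\sqrt{2\theta}+\sqrt{\theta/2}=\zeta$. ∎

**Proof of Claim 12.** Write $\lambda=\lambda_b\le1$. For $s\in[0,1]$, let $R_m(s)=e^{-\lambda s^2}(\lambda s^2)^m/m!$ be the probability of $m$ given $s$. For $s<0$ this probability is $R_m(0)$. Given $(s,m)$, we have $c\sim\mathrm{Bin}(m,p/\lambda)$. Hence, for $s>0$,
$$\lambda\,\mathbf E_b[Z\mid s,m]\,R_m(s)=(1-s)\Big(\frac{2m}s-2\lambda s\Big)R_m(s)=(1-s)R_m'(s).$$
Integration by parts gives
$$\frac12\int_0^1(1-s)R_m'(s)\,ds=\frac12\int_0^1R_m(s)\,ds-\frac12R_m(0).$$
The left side equals $\lambda\,\mathbf E_b[Z\mid m]\Pr[m]$, and the right side equals $\mathbf E_b[\operatorname{sgn}s\mid m]\Pr[m]$. This proves the identity.

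For the second moment, note that for $s>0$,
$$Z^2\le \frac{4(1-s)^2c^2}{p^2s^2}+\frac14 .$$
If $m=0$, then $c=0$ and the bound follows. Let $m\ge1$. Given $m$, the variables $c$ and $s$ are independent, and $\mathbf E_b[c^2\mid m]\le m\,\mathbf E_b[c\mid m]=m^2p/\lambda$. The conditional density of $s$ is proportional to $s^{2m}e^{-\lambda s^2}$ on $(0,1]$. Thus
$$\mathbf E_b\Big[\frac{(1-s)^2}{s^2}\,\Big|\,m\Big]\le e\,\frac{\int_0^1s^{2m-2}(1-s)^2ds}{\int_0^1s^{2m}ds}=\frac e{m(2m-1)}\le\frac e{m^2}.$$
It follows that $\mathbf E_b[Z^2\mid m]\le4e/(p\lambda)+1/4\le12/(p\lambda)$. ∎

**Proof of Claim 13.** Put $\sigma_b=\phi_b(u,0)$. Since $\Pr[m=0]\ge1/2$, we have $a_b(u)\ge\sigma_b/2$ for all $u$. When $a_0(u)a_1(u)>0$, define
$$\alpha_b(u)=1-\frac{\sigma_b}{a_b(u)},\qquad \alpha(u)=\max_b|\alpha_b(u)|,\qquad \omega(u)=\sqrt{a_0(u)a_1(u)}\ \alpha(u)^2 .$$
Otherwise set $\omega(u)=0$.

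*Step 1: a fixed record.* Fix $u$ with $a_0(u)a_1(u)>0$. Let $\nu_b$ be the distribution with density $g_b(u,\cdot)/a_b(u)$ with respect to the law of $v$, and let $H_u=H(\nu_0,\nu_1)$. For a function $F$ of $v$,
$$\int F\,d\nu_b=\frac{\mathbf E_b\big[\phi_b(u,m)\,\mathbf E_b[F\mid m]\big]}{a_b(u)}. \tag{3}$$
When $s\le0$ we have $g_b=\sigma_b$. So $\nu_b(s\le0)=\sigma_b/(2a_b)$, and $\int\operatorname{sgn}s\,d\nu_b=\alpha_b$. By (3) and Claim 12,
$$\int Z\,d\nu_b=\frac{\alpha_b}{\lambda_b},\qquad\int Z^2\,d\nu_b\le\frac{12}{p\lambda_0}.$$
The Cauchy–Schwarz inequality gives
$$\Big(\int F\,d\nu_0-\int F\,d\nu_1\Big)^2\le4H_u^2\Big(\int F^2d\nu_0+\int F^2d\nu_1\Big).$$
Apply this to $\operatorname{sgn}s$ and to $Z$. Using $p\le1/2$ and $\lambda_b\le1$, we obtain
$$|\alpha_0-\alpha_1|\le\frac{2H_u}{\sqrt p},\qquad|\lambda_1\alpha_0-\lambda_0\alpha_1|\le\frac{10H_u}{\sqrt p}.$$
For both values of $b$,
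$$(\lambda_1-\lambda_0)\alpha_b=(\lambda_1\alpha_0-\lambda_0\alpha_1)-\lambda_b(\alpha_0-\alpha_1).$$
Since $\lambda_1-\lambda_0\ge\Delta/2$, we conclude that $H_u^2\ge p\Delta^2\alpha(u)^2/576$. Also $\mathbf E_v\sqrt{g_0g_1}=\sqrt{a_0a_1}\,(1-H_u^2)$. Hence
$$\mathbf E_v\sqrt{g_0g_1}\le\sqrt{a_0a_1}-\frac{p\Delta^2}{576}\,\omega(u). \tag{4}$$
If $a_0(u)a_1(u)=0$, both sides of (4) vanish.

*Step 2: two records.* We show that for any records $u$ and $z$,
$$X:=\prod_{b=0}^1\Big(\sqrt{a_b(u)}-\sqrt{a_b(z)}\Big)\le32\big(\omega(u)+\omega(z)\big). \tag{5}$$
We may assume that $X>0$ and, by symmetry, that $a_b(u)>a_b(z)$ for both $b$. If $\alpha(u)\ge1/2$, then $X\le\sqrt{a_0(u)a_1(u)}\le4\omega(u)$.

Otherwise $\sigma_b>a_b(u)/2$ for both $b$. This gives $a_b(z)>a_b(u)/4$ and $1-\alpha_b(z)=\sigma_b/a_b(z)>1/2$. Therefore
$$1-\sqrt{\frac{a_b(z)}{a_b(u)}}\le1-\frac{a_b(z)}{a_b(u)}=\frac{\alpha_b(u)-\alpha_b(z)}{1-\alpha_b(z)}\le2\big(\alpha(u)+\alpha(z)\big).$$
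It follows that
$$X\le8\sqrt{a_0(u)a_1(u)}\,\big(\alpha(u)^2+\alpha(z)^2\big)\le8\omega(u)+32\omega(z),$$
which proves (5).

*Step 3: averaging.* Averaging (5) over independent $u,z\gets D$ gives $\operatorname{Cov}(\sqrt{a_0},\sqrt{a_1})\le32\,\mathbf E\omega$. Since $32\gamma\le\Delta^2/576$, inequality (4) yields
$$\mathbf E\sqrt{g_0g_1}\le\mathbf E\sqrt{a_0(u)a_1(u)}-\gamma p\operatorname{Cov}(\sqrt{a_0},\sqrt{a_1})=\mathbf E\sqrt{a_0(u)a_1(u')}.\qquad∎$$

**Proof of Lemma 14.** Let $\psi(U)=(\sqrt{\Pr[A(U)=M]})_M$, which is a unit vector in $\ell_2$. Define $\psi'$ from $A'$ in the same way. Affinities are inner products of these vectors.

Write the orthogonal decomposition $\psi=\sum_{G\subseteq[N]}\psi_G$. Here $\psi_G$ depends only on the records in $G$ and has mean zero in each of them. The weights $W_G=\mathbf E\|\psi_G\|^2$ sum to $1$. For any random $I$ independent of $U$,
$$\mathbf E\langle\psi(U),\psi'(U^I)\rangle=\sum_G\Pr[G\cap I=\emptyset]\ \mathbf E\langle\psi_G,\psi'_G\rangle .$$
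In particular, $1-\mu_q=\sum_G(1-q)^{|G|}W_G$. This proves monotonicity, and (i) follows by Cauchy–Schwarz.

The quantity in (ii) equals $\sum_GW_G\Pr[G\cap I\ne\emptyset]$. The bound now follows from
$$\Pr[G\cap I\neq\emptyset]\le\frac rq\min(1,q|G|)\le\frac{2r}q\big(1-(1-q)^{|G|}\big).\qquad∎$$

**Proof of Theorem 5(b).** We may assume $e^{-N/72}\le\delta$, since otherwise $\varepsilon'\ge1$ for a suitable $C$. We have $\mathbf Ew_i=1/6$. By Hoeffding's inequality, $\sum_iw_i\ge N/12$ except with probability $\delta$.

Let $\hat R(h)$ be the $w$-weighted empirical risk on $U$. Under the distribution $D_+$ of Algorithm 1, the risk of $h$ is $\vartheta\hat R(h)+(1-\vartheta)/2$. Since $L$ is accurate, $\hat R(M)\le\inf_{\mathcal H}\hat R+12\varepsilon/\theta$ except with a further probability $\delta$.

For a class of VC dimension $d$, the expected supremum of the Rademacher sums of $N$ losses is $O(\sqrt{dN})$ [24]. By the contraction principle, fixed weights in $[0,1]$ do not increase this bound. Symmetrization and McDiarmid's inequality then give, except with probability $\delta$,
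$$\Big(\sum_iw_i\Big)\sup_{h\in\mathcal H}|\hat R(h)-\mathsf{Risk}(h,D)|\le C\sqrt{N(d+\ln(1/\delta))}.$$
Combining the three bounds proves the claim. ∎

**Proof of Theorem 6.** Fix $D_\pm$ and a world. The number $J$ of positive records in $\mathcal T$ has mean at least $t_0n/2$. By the Chernoff bound, $J\ge t_0n/4$ except with probability $e^{-t_0n/16}$. Condition on this event. The subsample $S$ then has law $D_+^N$, which proves the accuracy statement.

Let $I$ be the set of positions of $S$ filled from $P$. It is independent of the values of the records. Given $J$, it contains each position with probability $k/(k+J)\le4p/t_0$.

The sample $S^I$ has law $D_+^N$ and is independent of $P$. So the law of $(P,A(S^I))$ is the same in both worlds. By convexity and Lemma 14(ii), its squared distance from the law of $(P,A(S))$ is at most $(8/t_0)\mathsf{Mem}_p(A)$. Removing the conditioning adds at most $e^{-t_0n/16}$. The triangle inequality between the two worlds multiplies the squared bound by $4$. ∎

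**Proof of Corollary 8.** We use two known results.

First, consider an algorithm on a countable domain such that $\mathbf E\,\mathrm{TV}(A(U),A(U'))\le x$ for independent samples $U,U'$ from every distribution. It has a $2x$-replicable implementation with the same output distributions [17, Theorem 2].

Second, a class that is replicably PAC learnable for all parameter values is privately learnable [16], [17], and so has finite Littlestone dimension [18].

By Lemma 14(ii), $\mathsf{Mem}_1\le2\,\mathsf{Mem}_p/p$. Also $\mathbf E\,\mathrm{TV}\le\sqrt{2\,\mathsf{Mem}_1}$. The first result now gives the first statement. Conversely, shared coins couple the two outputs, so a $\rho$-replicable algorithm has $\mathsf{Mem}_p\le\mathsf{Mem}_1\le\rho$.

Suppose the Littlestone dimension is infinite. By the second result, there are $\varepsilon_0,\delta_0,\rho_0>0$ such that no algorithm is both $(\varepsilon_0,\delta_0)$-accurate and $\rho_0$-replicable. Choose $\rho$ with $C\sqrt{\rho/p}\le\rho_0$. Then choose $\varepsilon$ with $C\varepsilon/\rho\le\varepsilon_0/2$, and set $\delta=\delta_0/3$. For large $n$, an $(\varepsilon,\delta)$-accurate learner with $\mathsf{Prop}_p\le\rho$ would yield such an algorithm by Corollary 7(a), a contradiction. ∎

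**Proof of Theorem 15.** Let $e_{\rm te}$ be the model's edge on $D_+$. Let $e_{\rm tr}$ be its edge on the $n_+$ positive training records.

*The test edge is at least $\varepsilon$.* Write $D_+(x_j,y)=\Gamma_{j,y}/\sum\Gamma$, with independent $\mathrm{Gamma}(\beta)$ variables $\Gamma_{j,y}$. Put $Y_j=\Gamma_{j,1}-\Gamma_{j,0}$. The best possible edge is $\sum_j|Y_j|/(2\sum\Gamma)$.

We have $\mathbf EY_j^2=2\beta$ and $\mathbf EY_j^4=12\beta^2+12\beta\le24\beta^2$. By Hölder's inequality,
$$\mathbf E|Y_j|\ge\frac{(\mathbf EY_j^2)^{3/2}}{(\mathbf EY_j^4)^{1/2}}\ge\sqrt{\beta/3}.$$
By Chebyshev's inequality, $\sum_j|Y_j|\ge d\sqrt\beta/2$ and $\sum\Gamma\le4\beta d$, except with probability $C/d$. The best edge is then at least $1/(16\sqrt\beta)=2\varepsilon$. Hence $e_{\rm te}\ge\varepsilon$ except with probability $\delta+C/d$.

*The ratio of the edges.* Condition on $b$, the training multiset and $M$. The learner's coins are independent of $D_+$. So the posterior of $D_+$ is Dirichlet, with parameters equal to $\beta$ plus the observed counts.

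The model errs on exactly $d$ of the $2d$ labeled points. If it makes $j$ errors on the positive training records, its risk therefore has law $\mathrm{Beta}(B/2+j,\ B/2+n_+-j)$. Thus $e_{\rm te}$ has conditional mean $re_{\rm tr}$, where $r=n_+/(n_++B)$. Its conditional variance is at most $1/(4n_+)\le1/(4k)$.

Under the same conditioning, $P$ is a uniformly random $k$-subset of the positive training records. So $e_{\rm in}$ has mean $e_{\rm tr}$ and variance at most $1/(4k)$. Given $D_+$ and $M$, the edge $e_{\rm out}$ has mean $e_{\rm te}$ and variance at most $1/(4k)$.

Set $\xi=\varepsilon B\Delta/(256n)$. Except with probability $3/(4k\xi^2)$, all three deviations are at most $\xi$. If in addition $e_{\rm te}\ge\varepsilon$, then
$$e_{\rm tr}\ge\varepsilon/2,\qquad\big|(e_{\rm out}-\tau e_{\rm in})-(r-\tau)e_{\rm tr}\big|\le3\xi .$$

*The test is correct.* By Chebyshev's inequality, except with probability $C/n$, the difference $n_+-\bar n$ is at least $n\Delta/8$ in world $1$ and at most $-n\Delta/8$ in world $0$. Then $r-\tau$ has the same sign, and
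$$|r-\tau|=\frac{B\,|n_+-\bar n|}{(n_++B)(\bar n+B)}\ge\frac{B\Delta}{32n}.$$
Hence $|r-\tau|\,e_{\rm tr}\ge4\xi$, and Algorithm 2 outputs $b$.

The total failure probability is at most $\delta+C/d+C/n+C(n\varepsilon/d)^2/k$. Since $n\ge B\ge2d$ and $k\le n/2$, we have $(n\varepsilon/d)^2/k\ge1/(256d)$. So the last term absorbs $C/d$ and $C/n$. ∎

**Proof of Theorem 16.** Set $N=\lfloor t_0n/4\rfloor$ and $\eta=2\ell/(\varepsilon N)$. Let $A(S)$ output $h\in\mathcal H$ with probability proportional to $e^{-\eta\,\mathrm{err}(h,S)}$, where $\mathrm{err}$ counts mistakes. We use the learner $L_A$.

*Accuracy.* By Hoeffding's inequality, all empirical risks are within $\varepsilon/4$ of the true risks, except with probability $2|\mathcal H|e^{-N\varepsilon^2/8}\le\delta/2$. The empirical risk of the output is within $\varepsilon/2$ of the minimum, except with probability $|\mathcal H|e^{-\eta N\varepsilon/2}\le\delta/2$. So $A$ is $(\varepsilon,\delta)$-accurate, and $L_A$ is $(\varepsilon,2\delta)$-accurate by Theorem 6.

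*Honest records.* Fix a set $I$ of positions and the records outside $I$. Let
$$\nu(h)\propto\exp\big(-\eta\,\mathrm{err}(h,S_{[N]\setminus I})-\eta|I|\,\mathsf{Risk}(h,D)\big),$$
$$X_h=\eta\big(\mathrm{err}(h,S_I)-|I|\,\mathsf{Risk}(h,D)\big).$$
Then $\mathrm{KL}(\nu\|A(S))=\mathbf E_{h\sim\nu}X_h+\ln\mathbf E_{h\sim\nu}e^{-X_h}$. By Jensen's inequality and Hoeffding's lemma, its expectation over $S_I$ is at most $\eta^2|I|/8$.

The same bound holds for $S^I$, with the same $\nu$. Hence $\mathbf E\,H^2(A(S),A(S^I))\le\eta^2|I|/4$, and so
$$\mathsf{Mem}_p(A)\le\eta^2pN/4\le Ck\big(\ell/(n\varepsilon)\big)^2 .$$
Now apply Theorem 6. Its exponential term is at most $C/n^2$ and is absorbed.

*Poison.* Except with probability $e^{-t_0n/16}$, the subsample exists. It contains at most $k$ poison records. Replacing them by fresh samples from $D_+$ changes each output probability by a factor of at most $e^{2\eta k}$, and so costs at most $2\eta k$ in total variation. After this replacement, the model is independent of $b$ and of the adversary's data. The adversary therefore wins with probability at most $1/2+2\eta k+e^{-t_0n/16}\le1/2+Ck\ell/(n\varepsilon)$. ∎

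**Proof of Theorem 17.** For each $b$, consider the following test of a contribution $P$. Simulate world $b$ and compute $M=L_A(\mathcal T\cup P)$. Then run $A$ with the same coins on a fresh sample from $D_+^N$, obtaining $M^*$. Reject if $M\ne M^*$.

By replicability, an honest contribution is rejected with probability at most $\rho+e^{-t_0n/16}$. So undetectable poison is rejected with probability at most $\rho+\kappa+e^{-t_0n/16}$.

The model $M^*$, the poison and the adversary's secret are jointly independent of $b$. An adversary given $M^*$ therefore wins with probability $1/2$. Giving it $M$ instead changes this probability by at most $\Pr[M\neq M^*]$. ∎
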